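\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Exact rates of confidence intervals for the density of regression errors without smoothness of the regression function}

\medskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf Abstract}
\end{center}

We ask how short a confidence interval for the regression error density can be if it must keep its level for every regression function with a given bound. The accuracy of the estimated residuals then has to be established from the data. For smooth error densities with regular tails, zeros of finite order and no bounded convolution factor, a polynomial rate is possible if and only if the density vanishes somewhere. For normal errors the exact rate is $(\ln n)^{-1/2}$. For a density with double zeros it is $(\ln n/n)^{1/3}$ when two bounded derivatives are assumed, and it jumps to the rate of the unfeasible estimator when the second derivative is assumed H\"older continuous. In the latter case the mean squared difference between the estimated and the true residuals can be certified down to $n^{-2/3}$, and no further.

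\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_{2n},Y_{2n})$ be independent copies of a pair $(X,Y)\in\R^d\times\R$ such that
\begin{equation}
Y=m(X)+\varepsilon,\label{model}
\end{equation}
where the error $\varepsilon$ is centered, independent of $X$, and has a density $f$. The usual estimator of $f$ has two steps: one estimates $m$, and then applies a kernel estimator to the residuals. Samb (2010) studies it when $m$ and $f$ have two derivatives. He proves asymptotic normality and, for $d\le2$, obtains the rate $n^{-2/5}$ of the unfeasible estimator based on the true errors. One of his motivations is that the estimated density helps to judge the fit of the regression. Yet the theory of the second step assumes that the first step has worked. Any structure of $m$ that the smoother misses passes into the residuals, and a narrow interval is then drawn around the wrong density. This suggests the following question. How short can an interval for $f(\epsilon)$ be when the first step works, if it must also keep its level when the first step fails?

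\medskip
The known rates for the error distribution all rest on an assumed accuracy of the first step. See Akritas and Van Keilegom (2001), Efromovich (2005) and Plancade (2009). Devroye, Felber, Kohler and Krzy\.zak (2012) need no smoothness, but their result is consistency. What is known about certifying the first step is mostly negative. With normal errors of known variance, the squared radius of a confidence ball valid for all $m$ is at least of order $n^{-1/2}$ (Li, 1989). If the variance is unknown, it does not tend to zero (Baraud, 2004). Barber (2020) and Lee and Barber (2021) show that distribution-free intervals for $m(X)$ do not shrink when $X$ is nonatomic. Our problem is also related to deconvolution with a partly unknown noise. There, Schwarz and Van Bellegem (2010) obtain identification from a density which vanishes on a set of positive measure, and Delaigle and Hall (2016) from an indecomposability condition. Butucea and Matias (2005) give rates when the noise law is known up to scale. Finally, the stability of decompositions of probability laws has been studied since Sapogov (1951), mainly near the normal law. See Linnik and Ostrovskii (1977) and Bobkov, Chistyakov and G\"otze (2015). We have found no published rate for the question above.

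\medskip
As in deconvolution, an indecomposability condition is needed for identification. Our subject is the rate, which this condition does not determine. We show that the rate is governed by the zeros of the true error density and by the smoothness $\beta$ of the class of densities over which coverage is required. We treat together the interval for $f(\epsilon)$ and upper confidence bounds for the mean squared difference between estimated and true residuals. Under the assumptions of Section 3, the best rates are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
True error density & Smoothness & Interval length & Residual bound\\
\hline
no zero & $2\le\beta\le3$ & \multicolumn{2}{l}{slower than every power of $n$}\\
some zero & $2\le\beta\le3$ & \multicolumn{2}{l}{at most a negative power of $n$}\\
normal & $2\le\beta\le3$ & $(\ln n)^{-1/2}$ & $(\ln n)^{-1/2}$\\
double zeros & $\beta=2$ & $(\ln n/n)^{1/3}$ & $(\ln n/n)^{1/3}$\\
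double zeros & $2<\beta\le3$ & $n^{-\beta/(2\beta+1)}$ & $n^{-2/3}$\\
\hline
\end{tabular}
\end{center}
For each $\beta$, a single procedure attains these rates whenever the squared error of its first step is not of larger order. It does not need to know whether the density has zeros. The case $\beta=2$, which is that of Samb (2010), is critical. Its treatment rests on a sharp stability inequality for convolution factors, Lemma \ref{Lsharp}.

\medskip
Section 2 constructs the confidence statements. The assumptions are listed in Section 3 and the results in Section 4, followed by a short conclusion. Section 6 proves the results from a series of lemmas, which are established in Appendix A.

\section{Confidence statements based on the estimated residuals}

Fix $B,L>0$, $\beta\in[2,3]$, $\alpha\in(0,1/2)$ and $\epsilon\in\R$. Let $\mathcal M$ be the set of all measurable functions $m$ with $|m|\le B$. Let $\F_2$ be the set of twice continuously differentiable densities with mean zero, variance at most $L$ and $\|f''\|_\infty\le L$. For $\beta>2$, let $\F_\beta$ be the set of $f\in\F_2$ such that $|f''(x)-f''(y)|\le L|x-y|^{\beta-2}$ for all $x,y$. Write $\|h\|_g^2=\int h^2g$, where $g$ is the density of $X$.

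A random interval $I$ is \emph{honest} if
$$
\Prob_{m,f}\left(f(\epsilon)\in I\right)\ge1-\alpha\quad\text{for all }(m,f)\in\mathcal M\times\F_\beta .
$$
An \emph{honest residual bound} is a statistic $D$, together with an estimator $\check m$, such that
$$
\Prob_{m,f}\left(\|\check m-m\|_g^2\le D\right)\ge1-\alpha\quad\text{for all }(m,f)\in\mathcal M\times\F_\beta .
$$
Here $\|\check m-m\|_g^2$ is the mean squared difference between the estimated and the true residual of a new observation.

Let $\widetilde m$ be any regression estimator with values in $[-B,B]$, computed from the last $n$ observations. For $i\le n$, set $R_i=Y_i-\widetilde m(X_i)$. Let $\overline R$ be the mean of the $R_i$ and $P_n$ their empirical law. Put $\widehat m=\widetilde m+\overline R$, $\widehat\varepsilon_i=Y_i-\widehat m(X_i)$ and
$$
\widehat f_{1n}(\epsilon)=\frac1{nb_1}\sum_{i=1}^nK_1\left(\frac{\widehat\varepsilon_i-\epsilon}{b_1}\right),\qquad b_1=n^{-1/(2\beta+1)} .
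$$
The kernel $K_1$ is continuously differentiable with compact support, $\int K_1=1$ and $\int vK_1(v)dv=0$. If $\beta>2$, we also require $\int v^2K_1(v)dv=0$. This is the two-step estimator, with centered split-sample residuals in place of leave-one-out residuals.

Given $\widetilde m$, the $R_i$ are i.i.d.\ with density $f*\mu$, where $\mu$ is the law of $m(X)-\widetilde m(X)$. We look for the largest variance of $\mu$ that is compatible with the data, in the manner of Donoho (1988). For a finite signed measure or an integrable function $\lambda$, and $T\ge0$, define
$$
N_T(\lambda)=\sup_{x\in\R,\ |t|\le T}\left|\int_{(-\infty,x]}e^{-ity}\lambda(dy)\right| .
$$
This norm is invariant under translations of $\lambda$, and $N_0$ is the Kolmogorov norm. Let
$$
S^2=L+4B^2,\qquad\tau_n=\frac{4(23+2S)}{\alpha}\left(\frac{\ln n}{n}\right)^{1/2}.
$$
Call \emph{bins} the intervals $J=(jn^{-1/3},(j+1)n^{-1/3}]$, $j\in\mathbb Z$, and let $W_1,W_2,\ldots$ enumerate the compact intervals with rational endpoints. Consider a pair $(f,\mu)$, with $f\in\F_\beta$ and $\mu$ a probability measure on $[-2B,2B]$. Write $r=f*\mu$ and $r(J)=\int_Jr$. The pair is \emph{accepted} if
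\begin{equation}
N_n(P_n-r)\le\tau_n\label{T1}
\end{equation}
and if, for every $k\ge1$,
\begin{equation}
\sum_{J\subset W_k}\frac1{r(J)}\le\frac{\alpha n}{2^{k+4}}\quad\Longrightarrow\quad P_n(J)\ge\frac{r(J)}2\ \text{ for all bins }J\subset W_k .\label{T2}
\end{equation}
The first test looks for localized oscillations, and the second for bins which are too empty. Let $V_n$ be the supremum of the variance of $\mu$ over the accepted pairs, with $V_n=0$ if there is none. The sets $\{V_n>v\}$ are projections of Borel sets, so $V_n$ is universally measurable. Finally, set
$$
D_n=V_n+\frac{4S^2}{\alpha n},\qquad
I_n=\left[\widehat f_{1n}(\epsilon)\pm\left(\frac L2V_n+C_1n^{-\beta/(2\beta+1)}\right)\right].
$$

\begin{prop}\label{Prop}
There is a constant $C_1$, depending only on $\alpha$, $B$, $L$ and $K_1$, such that $I_n$ is an honest interval and $(D_n,\widehat m)$ is an honest residual bound. This holds for every $n\ge2$, every law of $X$ and every choice of $\widetilde m$.
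\end{prop}

\section{Assumptions}

Coverage needs nothing more. The following assumptions concern the pair $(m_0,f_0)$ at which we measure the size of the confidence statements. Its law is denoted by $\Prob_0$, and the symbol $O_\Prob$ refers to $\Prob_0$.

\medskip\noindent
$\bf(A_1)$ {\it The covariate $X$ has a density $g$ on $\R^d$, and $A_0=B-\|m_0\|_\infty>0$.}

\medskip\noindent
$\bf(A_2)$ {\it $\|\widetilde m-m_0\|_g=O_\Prob(\rho_n)$, where $\rho_n=O(n^{-\gamma_0})$ for some $\gamma_0>0$.}

\medskip\noindent
$\bf(A_3)$ {\it The density $f_0$ is centered and belongs to the Schwartz space. It has finitely many zeros, possibly none, and each has finite order. For every $k$ there is $c_k\ge0$ such that $|f_0^{(k)}(x)|\le|x|^{c_k}f_0(x)$ for $|x|$ large.}

\medskip\noindent
$\bf(A_4)$ {\it $L>3\max\{\int x^2f_0(x)dx,\ \|f_0''\|_\infty,\ \|f_0'''\|_\infty\}$.}

\medskip\noindent
$\bf(A_5)$ {\it If $f_0=f*\mu$, where $f$ is a density and $\mu$ a probability measure with compact support, then $\mu$ is a point mass.}

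\medskip\noindent
$\bf(A_6)$ {\it $f_0(\epsilon)f_0''(\epsilon)\ne0$.}

\medskip\noindent
Assumptions $(A_1)$ and $(A_6)$ serve only for the lower bounds, and $(A_2)$ and $(A_5)$ only for the upper bounds. Assumption $(A_2)$ says that the first step works at $m_0$. The procedure does not know $\rho_n$. For a twice differentiable $m_0$ and a regular design, the usual value is $\rho_n^2=n^{-4/(d+4)}$ (Stone, 1982). Assumption $(A_4)$ places $f_0$ well inside $\F_\beta$, and $L$ may be arbitrarily large. Assumption $(A_5)$ is the identification condition.

Let $\phi$ be the standard normal density. By Lemma \ref{Llog}, every centered density $P\phi$ with $P$ a nonnegative polynomial satisfies $(A_3)$ and $(A_5)$. Such densities are used as a flexible error model by Gallant and Nychka (1987). We say that $f_0$ \emph{has double zeros} if it has at least one zero and $f_0''>0$ at each of them. The simplest example is $x^2\phi(x)$.

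\section{Main results}

We call $u_n$ a \emph{lower rate for intervals} if every sequence of honest intervals $I_n'$ satisfies
$$
\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \Prob_0\left(|I_n'|\ge cu_n\right)\ge1-2\alpha,
$$
where $|I|$ is the length of $I$. Lower rates for residual bounds are defined in the same way. The competing procedures may use all the data and may know $g$. Our lower rates remain valid if coverage is required only when $m-m_0$ is infinitely differentiable.

\subsection{Existence of a polynomial rate}

\begin{thm}\label{Tpoly}
Assume $(A_1)$--$(A_6)$.
\begin{enumerate}
\item If $f_0$ has no zero, then for every $\gamma>0$, $n^{-\gamma}$ is a lower rate for intervals and for residual bounds.
\item If $f_0$ has a zero, then $|I_n|+D_n=O_\Prob(n^{-\gamma})$ for some $\gamma>0$.
\end{enumerate}
\end{thm}

\noindent
The zero may lie anywhere. The accuracy with which $f(\epsilon)$ can be certified thus depends on the behavior of the density far from $\epsilon$.

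\subsection{Exact rate under two derivatives}

\begin{thm}\label{Tcrit}
Assume $(A_1)$--$(A_6)$, that $f_0$ has double zeros, and that $\beta=2$. Then
$$
|I_n|+D_n=O_\Prob\left(\rho_n^2+\left(\frac{\ln n}n\right)^{1/3}\right),
$$
and $(\ln n/n)^{1/3}$ is a lower rate for intervals and for residual bounds.
\end{thm}

\noindent
When $\rho_n^2=n^{-4/(d+4)}$, the two bounds match for all $d\le8$. The length $n^{-2/5}$ available from the true errors cannot be reached, even for $d=1$ and $m_0=0$.

One might expect a convolution to fill in a double zero. The function
\begin{equation}
\Gamma(y)=y^2-1+\frac4\pi\cos\frac{\pi y}2\label{Gamma}
\end{equation}
shows that it need not: $\Gamma\ge0$, and yet $\{\Gamma(y-1)+\Gamma(y+1)\}/2=y^2$. So a regression error $\pm a$ can be hidden by an oscillation of $f$ with amplitude $a^2$ and period $4a$, which a bound on $f''$ just allows. The oscillation has to be switched off somewhere, and this leaves a ripple of amplitude $a^3$ in the density of the residuals. The frequency of the ripple is unknown, so it is seen only when $na^6$ exceeds a multiple of $\ln n$. The upper bound says that no other way of hiding a regression error does better.

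\subsection{Exact rates under more than two derivatives}

\begin{thm}\label{Tsmooth}
Assume $(A_1)$--$(A_6)$, that $f_0$ has double zeros, and that $2<\beta\le3$. Then
$$
|I_n|=O_\Prob\left(\rho_n^2+n^{-\beta/(2\beta+1)}\right),\qquad D_n=O_\Prob\left(\rho_n^2+n^{-2/3}\right).
$$
Moreover, $n^{-\beta/(2\beta+1)}$ is a lower rate for intervals and $n^{-2/3}$ is a lower rate for residual bounds.
\end{thm}

\noindent
Both exponents are therefore discontinuous at $\beta=2$. Suppose that $\rho_n^2=n^{-4/(d+4)}$. For $d\le5$, the interval has the same order of length as if the true errors were observed. For $d\ge2$, the bound $D_n$ has the order of the minimax squared error for twice differentiable regression functions, although it is valid for all $m\in\mathcal M$. Note also that $n^{-2/3}$, obtained with an unknown error law, is smaller than the limit $n^{-1/2}$ of Li (1989) for a known normal law.

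\subsection{Exact rate for normal errors}

\begin{thm}\label{Tnormal}
Assume $(A_1)$--$(A_6)$ and that $f_0=P\phi$, where the polynomial $P$ has no real root. Then $|I_n|+D_n=O_\Prob((\ln n)^{-1/2})$, and $(\ln n)^{-1/2}$ is a lower rate for intervals and for residual bounds.
\end{thm}

\noindent
The case $P=1$ is that of normal errors. There is no conflict with Baraud (2004), who does not bound the regression function.

\section{Conclusion}

The estimated residuals can certify their own accuracy at a polynomial rate, but within our class of densities they do so only when the error density touches zero. For double zeros, the certification costs nothing in the rate of the interval if $\beta>2$, and it changes $n^{-2/5}$ into $(\ln n/n)^{1/3}$ if $\beta=2$. For normal errors, an interval of polynomial length necessarily rests on a further assumption about the model.

These results have limits. The constants $B$, $L$ and $\beta$ are taken as known. Coverage is uniform, but the rates hold at a fixed $f_0$. We have not tried to make $V_n$ easy to compute or the constants small. For zeros of order four or more, we prove a polynomial rate but do not determine its exponent.

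\section{Proofs section}

The letters $c$ and $C$ denote positive constants which may change from line to line. Taylor's formula shows that a density with $\|f''\|_\infty\le L$ satisfies $\|f\|_\infty\le1+L$ and $\|f'\|_\infty\le1+L$. It also gives, for a centered probability measure $\mu$ with variance $\sigma^2$,
\begin{equation}
\|f*\mu-f\|_\infty\le L\sigma^2/2,\qquad N_0(f*\mu-f)\le(1+L)\sigma^2/2.\label{Taylor}
\end{equation}
We write $\pi_a$ for the uniform law on $\{-a,a\}$. When $f_0$ has zeros, $z_-$ and $z_+$ are the smallest and the largest one. They may coincide.

\subsection*{Intermediate Lemmas}

\begin{lem}\label{Ldev}
Let $P_n$ be the empirical law of $n\ge2$ independent variables with density $r$ and second moment at most $S^2$. Then $\E N_n(P_n-r)\le(23+2S)(\ln n/n)^{1/2}$.
\end{lem}

\begin{lem}\label{Lred}
Assume $(A_1)$ and $f_0\in\F_\beta$. For $l=1,\ldots,M$, let $f_l\in\F_\beta$ and let $\mu_l$ be a probability measure on $[-A_0,A_0]$ with $\int u^2\mu_l(du)\ge v$. Let $\Theta$ be the total variation distance between $f_0^{\otimes2n}$ and $M^{-1}\sum_l(f_l*\mu_l)^{\otimes2n}$. Then every honest interval $I$ and every honest residual bound $D$ satisfy
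$$
\Prob_0\left(|I|\ge\min_l|f_l(\epsilon)-f_0(\epsilon)|\right)\ge1-2\alpha-\Theta,\qquad\Prob_0(D\ge v/5)\ge1-2\alpha-\Theta .
$$
\end{lem}

\noindent
The next five lemmas are deterministic. Put $A=4B$. A pair $(f,\mu)$ is \emph{admissible} if $f$ is a translate by at most $A$ of an element of $\F_\beta$, and $\mu$ is a centered probability measure on $[-A,A]$. We then write $r=f*\mu$, and $\sigma^2$ for the variance of $\mu$. The constants do not depend on the pair.

\begin{lem}\label{Lcomp}
(i) Two densities $r,r_0$ with second derivatives bounded by $L$ satisfy $\|r-r_0\|_\infty\le CN_0(r-r_0)^{2/3}$.

(ii) Assume $(A_3)$--$(A_5)$. Along any sequence of admissible pairs with $N_0(r-f_0)\to0$, we have $\sigma\to0$ and $\|f-f_0\|_\infty\to0$. If $\beta>2$, then also $\|f''-f_0''\|_\infty\to0$.
\end{lem}

\begin{lem}\label{Lpoly}
Assume $(A_3)$--$(A_5)$ and that $f_0$ has a zero. There are $C,\gamma>0$ such that $\sigma^2\le CN_0(r-f_0)^\gamma$ for all admissible pairs.
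\end{lem}

\begin{lem}\label{Lsharp}
Assume $(A_3)$--$(A_5)$ and that $f_0$ has double zeros. There is $C$ such that, for all admissible pairs, all centered probability measures $\mu_0$ on $[-A,A]$ with variance $\sigma_0^2$, and all $T\ge1$,
$$
\sigma^2\le C\left(\sigma_0^2+N_T(r-f_0*\mu_0)^{2/3}+T^{-2}\right).
$$
\end{lem}

\begin{lem}\label{Lconvex}
Assume $(A_3)$--$(A_5)$, that $f_0$ has double zeros, and that $\beta>2$. There are $c,\delta,\eta_0>0$ with the following property. For every admissible pair with $N_0(r-f_0)\le\eta_0$, there are $z\in\{z_-,z_+\}$ and $x_*\in\R$ such that
$$
r(x)\ge c\left\{(x-x_*)^2+\sigma^2\right\}\quad\text{for }|x-z|\le\delta .
$$
\end{lem}

\begin{lem}\label{Llog}
Let $f_0=P\phi$ be a centered density, with $P$ a polynomial. Then $(A_3)$ and $(A_5)$ hold. Under $(A_4)$ and for $\eta$ small enough, every admissible pair with $N_0(r-f_0)\le\eta$ satisfies $\sigma^2\le32A\{\ln(1/\eta)\}^{-1/2}$.
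\end{lem}

\begin{lem}\label{Linv}
Assume $(A_3)$ and let $s\ge4$ be an integer. There are smooth compactly supported functions $p_a$ such that, as $a\to0$ and in every seminorm of the Schwartz space,
$$
p_a=f_0-\frac{a^2}2f_0''+O(a^4),\qquad p_a*\pi_a=f_0+O(a^s).
$$
For every $\delta>0$ and $a$ small enough, $p_a\ge0$ outside the $\delta$-neighborhood of the zeros of $f_0$.
\end{lem}

\noindent
The proofs of these lemmas are given in Appendix A.

\subsection*{Proof of Proposition \ref{Prop}}

Work conditionally on $\widetilde m$. Let $\mu$ be the law of $m(X)-\widetilde m(X)$, with mean $\theta$ and variance $\sigma^2$, and let $r=f*\mu$. By Lemma \ref{Ldev} and the Markov inequality, (\ref{T1}) fails with probability at most $\alpha/4$. The Chebyshev inequality gives $\Prob(P_n(J)<r(J)/2)\le4/(nr(J))$, so (\ref{T2}) fails for some $k$ with probability at most $\sum_k2^{-k-2}\alpha=\alpha/4$. Hence $\sigma^2\le V_n$ with probability at least $1-\alpha/2$. Also $|\overline R-\theta|\le t_n=2S(\alpha n)^{-1/2}$ with probability at least $1-\alpha/4$. Since $\|\widehat m-m\|_g^2=\sigma^2+(\overline R-\theta)^2$, the residual bound is honest.

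Let $r_n$ be the kernel estimator computed from the $R_i$, so that $\widehat f_{1n}(\epsilon)=r_n(\epsilon+\overline R)$. Put $Z=r_n-\E r_n$ and $x_0=\epsilon+\theta$. By (\ref{Taylor}), $|r(x_0)-f(\epsilon)|\le L\sigma^2/2$. When $|\overline R-\theta|\le t_n$,
$$
|\widehat f_{1n}(\epsilon)-r(x_0)|\le|Z(x_0)|+\int_{x_0-t_n}^{x_0+t_n}|Z'(x)|dx+\|\E r_n-r\|_\infty+(1+L)t_n .
$$
We have $\E Z(x)^2\le C/(nb_1)$, $\E Z'(x)^2\le C/(nb_1^3)$ and $\|\E r_n-r\|_\infty\le Cb_1^\beta$. The expectation of the right-hand side is thus at most $C_0n^{-\beta/(2\beta+1)}$, with $C_0=C_0(\alpha,B,L,K_1)$. Take $C_1=4C_0/\alpha$ and apply the Markov inequality. \eop

\subsection*{Proof of Theorem \ref{Tpoly}}

We start with an observation used for all the upper bounds. Let $\theta$ and $\sigma_0^2$ be the mean and the variance of $m_0(X)-\widetilde m(X)$ given $\widetilde m$, and let $\mu_0$ be its centered law. By $(A_2)$, $\theta^2+\sigma_0^2=O_\Prob(\rho_n^2)$. After translation by $-\theta$, the density of the $R_i$ is $f_0*\mu_0$, and every accepted density is the density $r$ of an admissible pair with the same variance $\sigma^2$. Therefore (\ref{T1}), Lemma \ref{Ldev} and (\ref{Taylor}) give, uniformly over the accepted pairs,
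\begin{equation}
N_n(r-f_0*\mu_0)=O_\Prob(\tau_n),\qquad N_0(r-f_0)=O_\Prob(\tau_n+\rho_n^2).\label{close}
\end{equation}
The second assertion of the theorem follows from (\ref{close}) and Lemma \ref{Lpoly}.

Suppose now that $f_0$ has no zero. Take $p_a$ from Lemma \ref{Linv}, with $a=n^{-1/(s-1)}$. It is nonnegative, with mass $1+O(a^s)$ and first moment $O(a^s)$. We \emph{normalize} the pair $(p_a,\pi_a)$: we divide $p_a$ by its mass, center it by a translation, and translate $\pi_a$ in the opposite direction. The resulting pair $(f,\mu)$ satisfies
$$
\|f*\mu-f_0\|_1=O(a^s),\qquad\int u^2\mu(du)\ge a^2,\qquad f(\epsilon)-f_0(\epsilon)\sim-\frac{a^2}2f_0''(\epsilon).
$$
The variance of $f$ converges to that of $f_0$, and its derivatives converge uniformly. So $f\in\F_\beta$ for $n$ large, by $(A_4)$. Lemma \ref{Lred} applies with $M=1$ and $\Theta=O(na^s)\to0$, and shows that $n^{-2/(s-1)}$ is a lower rate. Since $s$ is arbitrary, the first assertion follows. \eop

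\subsection*{Proof of Theorem \ref{Tcrit}}

Lemma \ref{Lsharp} with $T=n$ and (\ref{close}) give $V_n=O_\Prob(\rho_n^2+\tau_n^{2/3})$, which proves the upper bound.

For the lower bound, take $p_a$ from Lemma \ref{Linv} with $s=8$. Choose $\delta>0$ so that the intervals $[z-3\delta,z+3\delta]$ around the zeros $z$ are disjoint, do not contain $\epsilon$, and $f_0(x)\ge c(x-z)^2$ on them. Let $\chi_z$ be smooth with values in $[0,1]$, equal to $1$ on $[z-\delta,z+\delta]$ and to $0$ outside $[z-2\delta,z+2\delta]$. Define
$$
\omega_z(x)=\frac{2a}\pi p_a'(z+a)\cos\frac{\pi(x-z)}{2a}-p_a(z+a)\sin\frac{\pi(x-z)}{2a},\qquad
h_a=p_a+\sum_z\chi_z\,(\omega_z+a^7).
$$
With $c_z=f_0''(z)/2$, the two coefficients of $\omega_z$ are $4c_za^2/\pi+O(a^3)$ and $O(a^3)$. Note that $\omega_z(x-2a)=-\omega_z(x)$.

\medskip\noindent
\emph{Positivity.} The function $p_a+\omega_z$ and its derivative vanish at $z+a$. At $z-a$ they equal $2(p_a*\pi_a)(z)$ and $2(p_a*\pi_a)'(z)$, which are $O(a^8)$. For a large fixed $\Lambda$ and $\Lambda a\le|x-z|\le2\delta$, we have $h_a(x)\ge c(x-z)^2-Ca^2\ge0$. Farther from the zeros, $h_a=p_a\ge0$. On $[-\Lambda,\Lambda]$, the function
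$$
\Gamma_a(y)=a^{-2}(p_a+\omega_z)(z+ay)
$$
converges uniformly, with two derivatives, to $c_z\Gamma$, where $\Gamma$ is given by (\ref{Gamma}). Since $\Gamma'(y)=2\{y-\sin(\pi y/2)\}$, the function $\Gamma$ is positive except at $\pm1$, where $\Gamma''=2$. So for $a$ small, $\Gamma_a$ is convex on fixed neighborhoods of $\pm1$ and positive on the rest of $[-\Lambda,\Lambda]$. On these neighborhoods it lies above its tangents at $\pm1$, whence $\Gamma_a\ge-Ca^6$. Thus $h_a\ge a^7-Ca^8\ge0$ for $|x-z|\le\Lambda a$.

\medskip\noindent
\emph{The density of the residuals.} We have $h_a*\pi_a=f_0+e_a+O(a^7)$ in $L^1((1+|x|)dx)$, where
$$
e_a(x)=\frac12\sum_z\omega_z(x+a)\left\{\chi_z(x+a)-\chi_z(x-a)\right\}=a^3\operatorname{Re}\left(\psi_a(x)e^{i\pi x/(2a)}\right).
$$
The functions $\psi_a$ are supported in a fixed compact set on which $f_0>0$, and they and each of their derivatives are bounded uniformly in $a$. Integration by parts shows that $\int e_a$ and $\int xe_a(x)dx$ are $O(a^k)$ for all $k$. Hence $h_a$ has mass $1+O(a^7)$ and first moment $O(a^7)$. Let $(f_a,\mu_a)$ be obtained by normalizing $(h_a,\pi_a)$. Since
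$$
\limsup_{a\to0}\|f_a''\|_\infty\le\|f_0''\|_\infty+\pi\max_zc_z\le(1+\pi/2)\|f_0''\|_\infty<L,
$$
and the variance of $f_a$ tends to that of $f_0$, we have $f_a\in\F_2$ for $a$ small. Moreover $f_a(\epsilon)-f_0(\epsilon)\sim-a^2f_0''(\epsilon)/2$. Put $\bar e_a=e_a-f_0\int e_a$. Then $f_0+\bar e_a$ is a density, and
\begin{equation}
\|f_a*\mu_a-(f_0+\bar e_a)\|_1=O(a^7).\label{seven}
\end{equation}

\medskip\noindent
\emph{Mixing over the frequency.} Let $M=\lceil\{n/(c_0\ln n)\}^{1/6}\rceil$, and let $a$ range over the values $1/l$, $M<l\le2M$. The product $e_{1/l}e_{1/l'}$ oscillates at the frequencies $\pi(l\pm l')/2$. One integration by parts therefore gives
$$
\left|\int\frac{\bar e_{1/l}\bar e_{1/l'}}{f_0}\right|=\left|\int\frac{e_{1/l}e_{1/l'}}{f_0}-\int e_{1/l}\int e_{1/l'}\right|\le\frac{CM^{-6}}{1+|l-l'|}.
$$
The chi-square divergence of $M^{-1}\sum_l(f_0+\bar e_{1/l})^{\otimes2n}$ from $f_0^{\otimes2n}$ is thus at most
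$$
\frac1{M^2}\sum_{l,l'}\exp\left(\frac{Cc_0\ln n}{1+|l-l'|}\right)-1\le\frac{3n^{Cc_0}}{\sqrt M}+\exp\left(\frac{Cc_0\ln n}{\sqrt M}\right)-1,
$$
as is seen by separating the pairs with $|l-l'|\le\sqrt M$. This tends to $0$ if $Cc_0\le1/13$. Since $nM^{-7}\to0$, (\ref{seven}) shows that $\Theta\to0$ in Lemma \ref{Lred}. Hence $M^{-2}\asymp(\ln n/n)^{1/3}$ is a lower rate for both problems. \eop

\subsection*{Proof of Theorem \ref{Tsmooth}}

Let $\ell=n^{-1/3}$ and take $\delta$ from Lemma \ref{Lconvex}. Fix two intervals $W_-$ and $W_+$ of the enumeration such that
$$
[z_\pm-\delta/3,z_\pm+\delta/3]\subset W_\pm\subset[z_\pm-\delta/2,z_\pm+\delta/2].
$$
Let $J_\pm$ be the bin containing $z_\pm+\theta$. By (\ref{close}), with probability tending to one, $|\theta|\le\delta/4$, $J_\pm\subset W_\pm$, and Lemma \ref{Lconvex} applies to all accepted pairs. On this event, return to the original coordinates and consider an accepted pair with $\sigma\ge\ell$. On one of the intervals $W_\pm$, its density satisfies $r(x)\ge c\{(x-x_*)^2+\sigma^2\}$ for some $x_*$. For this interval,
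$$
\sum_{J\subset W_\pm}\frac1{r(J)}\le\frac C\ell\sum_{j\ge0}\frac1{j^2\ell^2+\sigma^2}\le\frac C{\ell^2\sigma}=Cn\frac\ell\sigma .
$$
If $\sigma/\ell$ exceeds a suitable constant, (\ref{T2}) then gives $c\ell\sigma^2\le r(J_\pm)\le2P_n(J_\pm)$. Consequently
$$
V_n\le C\ell^2+C\ell^{-1}\left\{P_n(J_-)+P_n(J_+)\right\}.
$$
By (\ref{Taylor}), the conditional mean of $P_n(J_\pm)$ given $\widetilde m$ is at most $C\ell(\ell^2+\sigma_0^2)$. So $V_n=O_\Prob(\ell^2+\rho_n^2)$, which proves both upper bounds.

For the lower rate of residual bounds, use Lemma \ref{Lred} with the single pair $(f_0,\pi_a)$. Let $r=f_0*\pi_a$. We have $|r-f_0|\le a^2|f_0''|/2+w_a$, with $w_a\ge0$ and $\int w_a=O(a^4)$. Therefore
$$
\left(\sqrt r-\sqrt{f_0}\right)^2\le\min\left\{|r-f_0|,\frac{(r-f_0)^2}{f_0}\right\}\le2w_a+\min\left\{a^2|f_0''|,\frac{a^4(f_0'')^2}{f_0}\right\}.
$$
Near a zero $z$, the last minimum is at most $C\min\{a^2,a^4(x-z)^{-2}\}$, whose integral is $O(a^3)$. Away from the zeros its integral is $O(a^4)$, by $(A_3)$. Hence $\Theta\le C(na^3)^{1/2}$, which is arbitrarily small for $a=c_0n^{-1/3}$ and $c_0$ small.

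For intervals we use the usual perturbation, as in Low (1997). Let $\mu$ be the point mass at $0$ and $f=f_0+c_0b_1^\beta\psi((\cdot-\epsilon)/b_1)$, where $\psi$ is smooth with compact support, $\psi(0)=1$ and $\int\psi=\int x\psi(x)dx=0$. By $(A_4)$ and $(A_6)$, $f\in\F_\beta$ for $c_0$ small and $n$ large, and $\int(f-f_0)^2/f_0\le Cc_0^2/n$. Thus $\Theta\le Cc_0$, while $f(\epsilon)-f_0(\epsilon)=c_0n^{-\beta/(2\beta+1)}$. \eop

\subsection*{Proof of Theorem \ref{Tnormal}}

The upper bound follows from (\ref{close}), $(A_2)$ and Lemma \ref{Llog}.

For the lower bound, let $\phi_v$ be the centered normal density with variance $v$. Multiplying the Fourier transform of $f_0$ by $e^{st^2}$ gives the transform of $f_1=P_s\phi_{1-2s}$, where $P_s$ is a real polynomial of degree at most $\deg P$ whose coefficients tend to those of $P$ as $s\to0$. Since $P(x)\ge c(1+|x|)^{\deg P}$, we can fix $s>0$ with $P_s>0$. Then $f_1$ is a centered density and $f_0=f_1*\phi_{2s}$.

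Let $h^2=\pi^2s/(2\ln n)$ and $q=e^{-h^2/(2s)}$. Let $Z$ take the values $hj$, $j\in\mathbb Z$, with probabilities proportional to $q^{j^2}$. The Jacobi triple product identity reads
$$
\sum_{j\in\mathbb Z}q^{j^2}w^j=\prod_{l\ge1}(1-q^{2l})(1+q^{2l-1}w)(1+q^{2l-1}w^{-1}).
$$
It shows that we may write $Z=h\sum_{l\ge1}(\xi_l-\xi_l')$, with independent Bernoulli variables $\xi_l,\xi_l'$ of parameter $q^{2l-1}/(1+q^{2l-1})$; see also Kemp (1997). Put $U=h\sum_{l\le A_0/h}(\xi_l-\xi_l')$. Then $|U|\le A_0$, and $U$ is independent of $Z-U$. The parameters occurring in $U$ tend uniformly to $1/2$, so that $\Var U\sim A_0h/2$ and $\E U^4=O(h^2)$.

Let $\mu$ be the law of $U$, and let $f$ be the convolution of $f_1*\phi_s$ with the law of $Z-U$. This last law is symmetric and converges to $\phi_s$, weakly and in variance. By Fourier inversion, the derivatives of $f$ converge uniformly to those of $f_0$. So $f\in\F_\beta$ for $n$ large.

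The Poisson summation formula gives $h\sum_j\phi_v(hj-y)=1+O(e^{-2\pi^2v/h^2})$, uniformly in $y$. The convolution of $\phi_s$ with the law of $Z$ is therefore
$$
\frac{\sum_j\phi_s(hj)\phi_s(x-hj)}{\sum_j\phi_s(hj)}=\phi_{2s}(x)\frac{\sum_j\phi_{s/2}(hj-x/2)}{\sum_j\phi_s(hj)}=\phi_{2s}(x)\left\{1+O(n^{-2})\right\}.
$$
Hence $f*\mu=f_0\{1+O(n^{-2})\}$ and $\Theta\to0$. A Taylor expansion yields $f_0(\epsilon)-f(\epsilon)=f''(\epsilon)\Var(U)/2+O(h^{3/2})$. Lemma \ref{Lred} now shows that $h\asymp(\ln n)^{-1/2}$ is a lower rate for both problems. \eop

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

In this appendix a hat denotes the Fourier transform, $\widehat\lambda(t)=\int e^{-ity}\lambda(dy)$, and $u^j\mu$ is the measure $u^j\mu(du)$.

\subsection*{Proof of Lemma \ref{Ldev}}

Choose $-\infty=x_0<x_1<\cdots<x_n=\infty$ so that each cell $(x_{j-1},x_j]$ has mass $1/n$ under $r$. Let $\Delta$ be the maximum of $|\int_{(-\infty,x_j]}e^{-ity}(P_n-r)(dy)|$ over $1\le j\le n$ and $t\in n^{-1}\mathbb Z\cap[-n,n]$. Each cell has empirical mass at most $1/n+2\Delta$. Rounding $t$ and then $x$ gives
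$$
N_n(P_n-r)\le3\Delta+\frac2n+\frac1n\int|y|(P_n+r)(dy).
$$
The real and imaginary parts in $\Delta$ are centered averages of variables with values in $[-1,1]$, and there are $K=n(2n^2+1)\le n^6/2$ grid points. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\E\Delta\le2\{2\ln(2K)/n\}^{1/2}\le7(\ln n/n)^{1/2}$. The result follows, since $1/n\le(\ln n/n)^{1/2}$. \eop

\subsection*{Proof of Lemma \ref{Lred}}

We perturb $m_0$ at random on a fine partition, as Lee and Barber (2021) do in the distribution-free setting. Keep $n$ fixed and cut $\R^d$ into cubes $Q$ of side $h$. Choose smooth functions $\psi_Q$ with values in $[0,1]$, supported in the interior of $Q$, such that $\Prob(\sum_Q\psi_Q(X)\ne1)\le h$. Draw $l$ uniformly, then independent variables $U_Q$ with law $\mu_l$, and set $\zeta=\sum_QU_Q\psi_Q$. Then $m_0+\zeta\in\mathcal M$. Let $\overline\Prob$ be the mixture of the laws $\Prob_{m_0+\zeta,f_l}$.

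As $h\to0$, $\sum_Q\Prob(X\in Q)^2\to0$. So with probability tending to one, the $X_i$ fall in distinct cubes, at points where $\psi_Q=1$. Given such a design, the variables $Y_i-m_0(X_i)$ have the joint law $M^{-1}\sum_l(f_l*\mu_l)^{\otimes2n}$. Hence $\overline\Prob$ is within $\Theta+o(1)$ of $\Prob_0$ in total variation. Moreover, given $l$, $\|\zeta\|_g^2$ has mean at least $(1-h)v$ and variance $o(1)$.

Consider the event $\{\|\check m-m_0\|_g^2\le D<v/5\}$. When $\|\zeta\|_g^2\ge4v/5$, it excludes $\|\check m-m_0-\zeta\|_g^2\le D$. Its probability is thus at most $\alpha+o(1)$ under $\overline\Prob$, and at most $\alpha+\Theta$ under $\Prob_0$. Coverage at $(m_0,f_0)$ then gives $\Prob_0(D<v/5)\le2\alpha+\Theta$. For intervals, argue in the same way with the event $\{f_0(\epsilon)\in I,\ |I|<\min_l|f_l(\epsilon)-f_0(\epsilon)|\}$. \eop

\subsection*{Proof of Lemma \ref{Lcomp}}

Comparing $r-r_0$ with its average over $[x-h,x+h]$ gives $\|r-r_0\|_\infty\le N_0(r-r_0)/h+Lh^2/3$. Optimizing in $h$ proves (i).

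Part (ii) is the classical compactness argument for decompositions. The densities $f$ are uniformly bounded and have bounded second moments. Along a subsequence, $f$ converges weakly to a density and $\mu$ to a law on $[-A,A]$, and the convolution of the limits is $f_0$. So $\sigma\to0$, by $(A_5)$. Then (i) and (\ref{Taylor}) give $\|f-f_0\|_\infty\to0$. If $\beta>2$, second differences show that $\|f''-f_0''\|_\infty\le4h^{-2}\|f-f_0\|_\infty+2Lh^{\beta-2}$ for all $h>0$, which gives the last claim. \eop

\subsection*{Proof of Lemma \ref{Lpoly}}

Suppose the lemma is false. Then for each $k$ there is an admissible pair with $N_0(r-f_0)<(\sigma^2/k)^k$. We omit the index $k$. By Lemma \ref{Lcomp}, $\sigma\to0$. Call a sequence \emph{negligible} if it is $O(\sigma^j)$ for every $j$. Then $N_0(r-f_0)$ and $\|r-f_0\|_\infty$ are negligible. So is
$$
\|r-f_0\|_1=2\int(f_0-r)_+\le2\|r-f_0\|_\infty^{1/2}\int\sqrt{f_0}.
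$$
As $\widehat f_0$ decreases rapidly, there is a negligible $\xi>0$ such that $|\widehat f\,\widehat\mu|\le\xi^4$ on $\{|t|\ge1/\sigma\}$.

For $j=1,2$, let $q_j=f*(u^j\mu)$, so that $|q_j|\le A^jr$ and $|\widehat q_j|=|\widehat f\,\widehat\mu^{(j)}|$. We claim that $|\widehat q_j(t)|\le C\xi$ for $|t|\ge1/\sigma$. This is clear if $|\widehat f(t)|\le\xi$. Otherwise, since $\widehat f$ is uniformly Lipschitz, $|\widehat f|\ge\xi/2$ on an interval of length $c\xi$ which starts at $t$ and points away from $0$. On this interval $|\widehat\mu|\le2\xi^3$. The first three derivatives of $\widehat\mu$ are uniformly bounded, so finite differences give $|\widehat\mu^{(j)}(t)|\le C\xi$. This proves the claim.

For $|t|\le1/\sigma$ we have $|\widehat\mu(t)|\ge1/2$. Define real functions $w_j$ by
$$
\widehat w_j(t)=\sigma^{-2}\,\mathbf 1(|t|\le1/\sigma)\,\widehat f_0(t)\,\widehat{u^j\mu}(t)/\widehat\mu(t).
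$$
Along a subsequence, the probability measures $\sigma^{-2}u^2\mu$ converge weakly to some $\kappa$. Since $\mu$ is centered, $|\widehat w_j(t)|\le2(1+|t|)|\widehat f_0(t)|$ and
\begin{equation}
\widehat w_1(t)\to\widehat f_0(t)\int\frac{e^{-itu}-1}u\,\kappa(du),\qquad\widehat w_2(t)\to\widehat f_0(t)\widehat\kappa(t).\label{wlim}
\end{equation}
Thus the $w_j$ converge uniformly, with all their derivatives. By the claim and the bound on $\|r-f_0\|_1$, the number $\xi'=\|\widehat q_j-\sigma^2\widehat w_j\|_\infty$ is negligible. The functions $q_j-\sigma^2w_j$ are uniformly Lipschitz. Convolving them with a normal density of standard deviation $h$ shows that they are bounded by $C(h+\xi'/h)$ for every $h>0$, so they are uniformly negligible. We conclude that, uniformly in $x$,
\begin{equation}
|w_j(x)|\le A^j\sigma^{-2}f_0(x)+\text{a negligible term}.\label{wbound}
\end{equation}

By (\ref{wlim}) and (\ref{wbound}) with $j=2$, the function $f_0*\kappa$ vanishes at $z_-$ and $z_+$. But $f_0(z_--u)+f_0(z_+-u)>0$ for $u\ne0$. Hence $\kappa$ is the point mass at $0$, and $w_1\to-f_0'$ with all derivatives. Let $z$ be a zero of $f_0$, of order $s$, and let $h=\sigma^3$. By (\ref{wbound}), $|w_1|\le C\sigma^{-2}h^s$ on $[z,z+sh]$. The mean value theorem for the difference of order $s-1$ and step $h$ gives a point of this interval at which $|w_1^{(s-1)}|\le C\sigma^{-2}h\to0$. So $f_0^{(s)}(z)=0$, a contradiction. \eop

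\subsection*{Proof of Lemma \ref{Lsharp}}

Write $r_0=f_0*\mu_0$. If the lemma is false, there is a sequence, indexed by $k$, along which
\begin{equation}
\sigma_0=o(\sigma),\qquad N_T(r-r_0)=o(\sigma^3),\qquad T\sigma\to\infty .\label{contra}
\end{equation}
Since $\sigma\le A$, we have $N_0(r-f_0)\to0$, and Lemma \ref{Lcomp} gives $\sigma\to0$. By Lemma \ref{Lcomp}(i) and (\ref{Taylor}), for $k$ large,
\begin{equation}
\|r-r_0\|_\infty+\|r_0-f_0\|_\infty=o(\sigma^2),\qquad\|f-f_0\|_\infty\le L\sigma^2 .\label{unif}
\end{equation}
We magnify $f$ around a zero, at the scale $\sigma$, and show that the limit cannot exist.

\medskip\noindent
\emph{Step 1: the measure $\mu$ lives at the scale $\sigma$.} As the zeros are double, there is $c_1>0$ such that $f_0(z_--u)+f_0(z_+-u)\ge2c_1u^2$ for $|u|\le A$. Let $\Lambda^2=2L/c_1$. By (\ref{unif}), $f(z_--u)+f(z_+-u)\ge c_1u^2$ for $\Lambda\sigma\le|u|\le A$. Since $f\ge0$,
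\begin{equation}
c_1\int_{|u|\ge\Lambda\sigma}u^2\mu(du)\le r(z_-)+r(z_+)=o(\sigma^2).\label{tight}
\end{equation}
Let $\nu_k$ be the image of $\mu$ under $u\mapsto u/\sigma$. Along a subsequence, $\nu_k$ converges weakly to a law $\nu$. By (\ref{tight}), $\nu$ is supported in $[-\Lambda,\Lambda]$ and has mean $0$ and variance $1$. Also $\int|u|^3\mu(du)=o(\sigma^2)$.

\medskip\noindent
\emph{Step 2: the limit of $f$.} Fix a zero $z$, let $c_z=f_0''(z)/2>0$, and put
$$
H_k(y)=\sigma^{-2}(f-f_0)(z+\sigma y).
$$
Each $H_k$ is integrable, with $|H_k|\le L$ and $|H_k''|\le2L$. Along a further subsequence, $H_k$ and $H_k'$ converge locally uniformly to $H$ and $H'$, where $H$ is bounded and continuously differentiable. We have $H_k*\nu_k=E_k+\widetilde E_k$, with
$$
E_k(y)=\sigma^{-2}(r-r_0)(z+\sigma y),\qquad\widetilde E_k(y)=\sigma^{-2}(f_0*\mu_0-f_0*\mu)(z+\sigma y).
$$
By (\ref{unif}), $E_k\to0$. By Taylor's formula and Step 1, $\widetilde E_k\to-c_z$ pointwise. Hence the bounded function $G=H+c_z$ satisfies
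\begin{equation}
G*\nu=0.\label{Gnu}
\end{equation}
The function $F(y)=c_z(y^2-1)+G(y)$ is the limit of $\sigma^{-2}f(z+\sigma y)$, so $F\ge0$. By (\ref{Gnu}), $\int F(-u)\nu(du)=0$. Therefore $F(-u)=F'(-u)=0$ on the support of $\nu$. That is, $G'(-u)=2c_zu$ there, and
\begin{equation}
\{G*(u\nu)\}'(0)=\int uG'(-u)\nu(du)=2c_z\ne0.\label{nonzero}
\end{equation}
The remaining steps show that $G*(u\nu)=0$.

\medskip\noindent
\emph{Step 3: the distribution $\widehat G$ vanishes near every simple real zero of $\widehat\nu$.} Let $\widehat\nu(t_0)=0$ and $b=|\widehat\nu'(t_0)|>0$. Then $t_0\ne0$. Let $\Omega=[t_0-\delta,t_0+\delta]$, with $0<\delta<\min(b/4,|t_0|)$. Let $\psi$ be any Schwartz function with $\widehat\psi$ supported in $\Omega$, and set $\Delta_k=(E_k+\widetilde E_k)*\psi$.

A change of variables and (\ref{contra}) give $N_{T\sigma}(E_k)=\sigma^{-3}N_T(r-r_0)\to0$. Next,
$$
\|\widetilde E_k''\|_1=\sigma^{-1}\|f_0''*(\mu_0-\mu)\|_1\le\sigma^{-1}\|f_0^{(4)}\|_1(\sigma_0^2+\sigma^2)/2\to0 .
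$$
Since $0\notin\Omega$, we have $\psi=\psi_2''$ for a Schwartz function $\psi_2$. By the translation invariance of the norm,
\begin{equation}
N_{T\sigma}(\Delta_k)\le\|\psi\|_1N_{T\sigma}(E_k)+\|\psi_2\|_1\|\widetilde E_k''\|_1\to0.\label{Delta}
\end{equation}
Take $k$ so large that $\Omega\subset[-T\sigma,T\sigma]$.

We now divide by $\widehat\nu_k$ on $\Omega$. The functions $\widehat\nu_k$ and $\widehat\nu$ have second derivatives bounded by $1$. So $t_0$ is the only zero of $\widehat\nu$ in $\Omega$, and $\widehat\nu_k\to\widehat\nu$, $\widehat\nu_k'\to\widehat\nu'$ uniformly on $\Omega$. Let $t_k$ minimize $|\widehat\nu_k|$ on $\Omega$. Then $t_k\to t_0$, and $b_k=\widehat\nu_k'(t_k)$ satisfies $|b_k|\ge b/2$ for $k$ large. The derivative of $|\widehat\nu_k|^2$ vanishes at $t_k$, so $\widehat\nu_k(t_k)/b_k$ is purely imaginary. The tangent of $\widehat\nu_k$ at $t_k$ is thus
$$
\ell_k(t)=b_k(t-t_k-i\gamma_k),\qquad\gamma_k\in\R .
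$$
On $\Omega$ we have $|\ell_k(t)|\ge b|t-t_k|/2$ and $|\widehat\nu_k(t)-\ell_k(t)|\le(t-t_k)^2/2\le b|t-t_k|/4$. It follows that $|1/\widehat\nu_k-1/\ell_k|\le4/b^2$ on $\Omega\setminus\{t_k\}$. Since $\widehat H_k\widehat\psi\,\widehat\nu_k=\widehat\Delta_k$, we can write almost everywhere on $\Omega$
\begin{equation}
\widehat H_k\widehat\psi=\frac{\widehat\Delta_k}{\ell_k}+\widehat\Delta_k\left(\frac1{\widehat\nu_k}-\frac1{\ell_k}\right),\label{split}
\end{equation}
and we extend all three terms by zero outside $\Omega$. The last term has $L^1$ norm at most $CN_{T\sigma}(\Delta_k)$. In particular, $\widehat\Delta_k/\ell_k$ is integrable.

Let $w$ be the inverse Fourier transform of $b_k\widehat\Delta_k/\ell_k$. It is smooth, and it tends to $0$ at $\pm\infty$ by the Riemann--Lebesgue lemma. It solves $-iw'-(t_k+i\gamma_k)w=\Delta_k$, that is,
$$
\left(e^{(\gamma_k-it_k)y}w(y)\right)'=ie^{\gamma_ky}\Phi'(y),\qquad\Phi(y)=\int_{-\infty}^ye^{-it_kx}\Delta_k(x)dx .
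$$
If $\gamma_k\ge0$, we integrate from $-\infty$. An integration by parts gives
$$
|w(y)|=\left|\int_{-\infty}^ye^{\gamma_k(x-y)}\Phi'(x)dx\right|\le2\|\Phi\|_\infty\le2N_{T\sigma}(\Delta_k).
$$
If $\gamma_k<0$, integrating from $+\infty$ gives the same bound. By (\ref{split}) and (\ref{Delta}), $\|H_k*\psi\|_\infty\to0$. Dominated convergence yields $H*\psi=0$, and so $G*\psi=0$, because $\widehat\psi(0)=0$. As $\psi$ was arbitrary, $\widehat G$ vanishes on the interior of $\Omega$.

\medskip\noindent
\emph{Step 4: conclusion.} The function $\widehat\nu$ is entire, and all its derivatives are bounded on $\R$. By (\ref{Gnu}), $\widehat\nu\,\widehat G=0$. With Step 3, this shows that $\widehat G$ is supported on the discrete set of multiple real zeros of $\widehat\nu$. Let $t_0$ be one of them. Choose a Schwartz function $\psi$ such that $\widehat\psi=1$ near $t_0$ and the support of $\widehat\psi$ contains no other zero. The Fourier transform of $G*\psi$ is supported at $t_0$, so $G*\psi$ is a polynomial times $e^{it_0y}$. The polynomial is constant, because $G*\psi$ is bounded. Thus $\widehat G$ is a multiple of a point mass near $t_0$. Since $\widehat\nu'(t_0)=0$, we obtain $\widehat\nu'\,\widehat G=0$ near $t_0$, and hence on all of $\R$. This means that $G*(u\nu)=0$, which contradicts (\ref{nonzero}). \eop

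\subsection*{Proof of Lemma \ref{Lconvex}}

Choose $\delta,c_1>0$ such that $f_0''\ge3c_1$ within distance $3\delta$ of every zero. By Lemma \ref{Lcomp}, $f''\ge2c_1$ there if $\eta_0$ is small. Suppose that $\mu(u>2\delta)\ge\mu(u<-2\delta)$, and take $z=z_-$. The other case is symmetric, with $z=z_+$. Let $x_*$ minimize $f$ on $[z-3\delta,z+3\delta]$. Since $f\ge0$, we have $f(y)\ge c_1(y-x_*)^2$ on this interval. The function $f_0$ has no zero in $[z-\delta-A,z-\delta]$, so $f\ge c_2>0$ there if $\eta_0$ is small. For $|x-z|\le\delta$, it follows that
$$
r(x)\ge c_1\int_{|u|\le2\delta}(x-u-x_*)^2\mu(du)+\frac{c_2}2\mu(|u|>2\delta)\ge c\int(x-u-x_*)^2\mu(du).
$$
The last integral equals $(x-x_*)^2+\sigma^2$. \eop

\subsection*{Proof of Lemma \ref{Llog}}

Each derivative of $f_0$ is a polynomial times $\phi$, which gives $(A_3)$. For complex $w$, $\int e^{wx}f_0(x)dx=Q(w)e^{w^2/2}$, where $Q$ is a polynomial with $Q(0)=1$. Write $\Psi(w)=\int e^{wu}\mu(du)$. If $f_0=f*\mu$ with $\mu$ compactly supported, then $f$ has all exponential moments, and every zero of $\Psi$ is a zero of $Q$. Being of exponential type, $\Psi$ is then a polynomial times an exponential, by Hadamard's theorem. As $\Psi$ is bounded on the imaginary axis, the polynomial is constant and $\mu$ is a point mass. This proves $(A_5)$.

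For the bound we use the truncation method of Sapogov (1951). Let $s^2=\ln(1/\eta)$. Let $\xi$ and $U$ be independent with laws $f$ and $\mu$, and put $Z=\xi+U$ and $\Psi_1(w)=\E[e^{w\xi}\mathbf 1(|\xi|\le s+A)]$. The event $\{|\xi|\le s+A\}$ contains $\{|Z|\le s\}$ and is contained in $\{|Z|\le s+2A\}$. For $|w|\le s/8$, an integration by parts on $[-s,s]$ therefore gives
$$
\left|\Psi_1(w)\Psi(w)-Q(w)e^{w^2/2}\right|\le e^{s(s+2A)/8}\,\Prob(|Z|>s)+\eta e^{s^2/8}\left(2+\frac{s^2}4\right)+\int_{|x|>s}e^{x^2/8}f_0(x)dx .
$$
Since $\Prob(|Z|>s)\le2\eta+\int_{|x|>s}f_0$, the right-hand side is at most $e^{-s^2/4}$ for $s$ large. Fix $R_0$ such that $|Q(w)|\ge1$ for $|w|\ge R_0$. For $R_0\le|w|\le s/8$ we have $|Q(w)e^{w^2/2}|\ge e^{-s^2/128}$, so $\Psi(w)\ne0$. For $|w|\le R_0$, $|\Psi(w)-1|\le R_0^2e^{AR_0}\sigma^2/2$, which is less than $1$ for $\eta$ small, by Lemma \ref{Lcomp}.

Hence $\ln\Psi$ is analytic on the disc of radius $R=s/8$. It vanishes at $0$, and its real part is at most $AR$. By Carath\'eodory's inequality, its second Taylor coefficient is at most $2AR/R^2$ in modulus. This coefficient is $\sigma^2/2$, so $\sigma^2\le32A/s$. \eop

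\end{document}
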